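# Sensitivity Analysis of Almost Every POMDP

Claude

*Autonomous unpublished manuscript*

## Abstract

Policies for Partially Observable Markov Decision Processes (POMDPs) are computed from estimated probabilities, and model builders need to know how accurate the estimates must be. For a relative error $\varepsilon$ and an effective horizon $H=1/(1-\gamma)$, Ross, Izadi, Mercer and Buckeridge bounded the resulting loss by $O(\varepsilon H^2)$. The true worst case is of order $\varepsilon H^{3/2}$. We show that this worst case is exceptional. For every choice of transition matrices and almost every noisy sensor, the loss is $O(\varepsilon H\log^{|S|+1}H)$, so an inverse polylogarithmic relative accuracy is enough for near optimal behavior. No mixing or rank condition is needed, and the sensor may have only two outputs. We also show that the assumption of sensor noise cannot be dropped. With a noiseless sensor that confuses states, there are open sets of models whose horizon exponent is arbitrarily close to $3/2$.

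## 1 Introduction

In problems such as chronic care and disease surveillance, decisions are frequent and their effects last a long time. The discount factor $\gamma$ is then close to one, while the probabilities in the model are known to only a few digits. Ross et al. [1] asked how much error a POMDP can absorb before its policy stops being near optimal. They showed that a relative error $\varepsilon$ costs $O(\varepsilon H^2)$, and left the interaction with the discount factor for later study. Since values are of order $H$, their bound requires $\varepsilon\ll 1/H$. A standard divergence argument relaxes this to $\varepsilon\ll1/\sqrt H$, which is best possible in the worst case.

For additive errors, the factor $H^2$ is unavoidable even with full observation [2, 3]. Relative errors behave better: Solan [4] obtained $O(|S|\varepsilon H)$ for fully observed models. This does not extend to POMDPs, whose long-run value can be discontinuous even when the zero probabilities are held fixed [5]. Recent POMDP work controls long horizons under a contraction assumption [6], or studies the sensor error that one given policy withstands [7]. For processes with no observations, polylogarithmic bounds are known from the coin problem for branching programs [8, 9]. They depend on bounded memory, whereas a POMDP policy remembers its whole history through its belief.

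A related literature studies how beliefs forget their initial condition. Van Handel [12] derives forgetting from observability. Golowich, Moitra and Rohatgi [11] obtain an exponential rate under arbitrary control when the sensor has full rank, which requires at least as many observations as states. Generic identifiability theorems allow fewer observations, but concern uncontrolled chains whose transitions are also generic [13].

In this paper we ask how sensitive a *typical* POMDP is. The transitions, rewards, discount factor and model error are all chosen adversarially. Only the sensor is generic, relative to the transitions. We assume only that no two states emit the same observation with certainty, and prove that the loss is $\varepsilon H$ times a polylogarithm of $H$ (Theorem 4). The proof has two parts. First, optimal policies tolerate relative error whenever beliefs forget (Theorems 1 and 2). Second, almost every sensor makes beliefs forget exponentially fast under all policies, whatever the transitions are (Theorem 3). Without the assumption on the sensor, the conclusion fails on an open set of models (Theorem 5).

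## 2 POMDPs

A POMDP $M=(S,A,Z,T,O,R)$ has finite sets of states, actions and observations, with $n=|S|\ge2$. Action $a$ moves state $s$ to $s'$ with probability $T^a(s,s')$. The sensor then emits $z$ with probability $O(a,s',z)$. All rewards satisfy $|R(s,a)|\le1$. We write
$$P^{a,z}(s,s')=T^a(s,s')O(a,s',z).$$
Beliefs are row vectors, and $\|\cdot\|$ is the sum of the absolute values of the entries of a vector or matrix. The symbol $C_n$ denotes constants depending only on $n$.

An $m$-step conditional plan chooses each action from the preceding observations. For such a plan and $w=z_1\cdots z_m$, let $P_w=P^{a_0,z_1}\cdots P^{a_{m-1},z_m}$. Then $\sum_wP_w$ is a stochastic matrix, and the belief reached from $b$ is $b_w=bP_w/\|bP_w\|$. After an observation of probability zero, the belief is reset to uniform.

A policy maps beliefs to actions. As in [1], it always updates its belief using the model from which it was computed. We write $V_\pi$ for its expected discounted reward in $M$, and $\pi^*$ for a policy attaining the optimal value $V^*$ at every belief. Hats denote the same objects for a second model $\hat M$.

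**Definition:** $\hat M$ is an *$(\varepsilon,\delta)$-approximation* of $M$ if $|\hat P^{a,z}-P^{a,z}|\le\varepsilon P^{a,z}$ and $|\hat R-R|\le\delta$, entry by entry.

The $(\alpha,\beta,\delta)$-multiplicative approximations of [1] satisfy this with $\varepsilon=\alpha+\beta+\alpha\beta$. Each step contributes at most $\varepsilon^2$ to the Kullback–Leibler divergence between the two models. Pinsker's inequality therefore gives the standard bound
$$|V_\pi(b)-\hat V_\pi(b)|\le\delta H+\sum_t\gamma^t\varepsilon\sqrt{2t}\le\delta H+\sqrt2\,\varepsilon H^{3/2}.\tag{1}$$
The order $H^{3/2}$ is attained when a hidden bit must be inferred from a coin of bias $1/2\pm H^{-1/2}$.

We measure forgetting through $2\times2$ minors, a device used in [14] and, in a form close to ours, in [15]. Let $\wedge B$ be the matrix of $2\times2$ minors of $B$, and put
$$\rho_m=\max_{m\text{-step plans}}\ \sum_w\|\wedge P_w\|^{1/2}.$$
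The Cauchy–Binet formula gives $\wedge(BB')=(\wedge B)(\wedge B')$, so $\rho_{m+m'}\le\rho_m\rho_{m'}$.

**Definition:** The *forgetting time* $\tau(M)$ is the least $m\ge1$ with $\rho_m\le1/4$, or $\infty$ if there is none. It depends only on $T$ and $O$.

A finite forgetting time does not require the hidden chain to mix. For example, every fully observed model has $\tau(M)=1$.

## 3 Parameter Perturbations in Typical POMDPs

We first bound the effect of a perturbation in terms of the forgetting time. We then show that the forgetting time is generically finite, and estimate its distribution.

### 3.1 General Bound

**Lemma 1** *Fix an $m$-step plan, a belief $b$ and a state $s$ with $b(s)>0$. Let $b^s_w$ be the belief reached from the point mass at $s$. If $w$ is generated from state $s$, then*
$$E\|b_w-b_w^s\|\le2\rho_m/\sqrt{b(s)}.$$

Proof: Let $x\neq0$ be row $s$ of $P_w$, let $y=bP_w$, and let $d=\|b_w-b^s_w\|$. Since $y$ is a convex combination of the rows of $P_w$ and $\|y\|\ge b(s)\|x\|$,
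$$d=\frac{\sum_i\big|\sum_j(x_iy_j-x_jy_i)\big|}{\|x\|\|y\|}\le\frac{2\|\wedge P_w\|}{b(s)\|x\|^2}.$$
Also $d\le2$, so $\|x\|d\le2(\|\wedge P_w\|/b(s))^{1/2}$. The probability of $w$ is $\|x\|$, and summing over $w$ proves the claim. □

Now let $\pi$ be a policy with $V_\pi\ge V^*-1$ at every belief. In the next lemma and in the proof of Theorem 1, we replace $R$ by $(1+R)/2$ and divide values by $H$, so that values lie in $[0,1]$. Let $v$ be the optimal value in these units. Let $\alpha_b(s)$ be the value of $\pi$ when it starts with belief $b$ and the true state is $s$. Then, for all beliefs $b,b'$,
$$b'\cdot\alpha_b\le v(b'),\qquad v(b)\le b\cdot\alpha_b+\frac1{2H}.\tag{2}$$
Put $\eta=1/(10nH^2)$ and $J=\lceil\log_2(1/\eta)\rceil$. The next lemma says that an $\alpha$-vector can be nearly constant under its own belief only at a few levels.

**Lemma 2** *There is a set $F\subset[0,1]$ with $|F|\le n^2(J+1)^{n-1}$ such that, for every belief $b$ and every $x\in[0,1]$,*
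$$\operatorname{dist}(x,F)\le2\sum_sb(s)|\alpha_b(s)-x|+\frac1{2H}.$$

Proof: Classify each coordinate of a belief as being at most $\eta$, or otherwise by the interval $(2^{-j},2^{1-j}]$ containing it, where $1\le j\le J$. This divides the beliefs into cells. Some coordinate is at least $1/n$ and so has $j\le n$. Hence there are at most $n^2(J+1)^{n-1}$ nonempty cells. Let $F$ consist of the infima of $v$ on these cells.

Let $f$ be the infimum on the cell of $b$, and let $d=\sum_sb(s)|\alpha_b(s)-x|$. By (2), $f\le x+d+1/(2H)$. Every $b'$ in the same cell satisfies $b'(s)\le2b(s)+\eta$, so (2) also gives $v(b')\ge x-2d-n\eta$. Thus $f\ge x-2d-1/(2H)$. □

Our first theorem allows the errors to change over time. An *$\varepsilon$-environment* of $M$ is a process with rewards $R$ in which, given the entire past including hidden states, the next pair $(s',z)$ has probability within a factor $1\pm\varepsilon$ of $P^{a_t,z}(s_t,s')$.

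**Theorem 1** *Suppose that $\rho_\tau\le1/2$ for some integer $\tau\ge1$, and that $V_\pi\ge V^*-1$ at every belief. In any $\varepsilon$-environment of $M$ with initial distribution $b$, the expected discounted reward of $\pi$ differs from $V_\pi(b)$ by at most*
$$C_n\,\tau\,\varepsilon H\ln^{n+1}(2H).$$

Proof: As in the weight method for branching programs [10], we charge the error to the total movement of the value along a trajectory. We then use Lemmas 1 and 2 to bound that movement.

Put $m=\tau(2J+1)$ and $\Lambda=|F|\ln(1+1/\eta)\ge1$. Then $m\Lambda\le C_n\tau\ln^{n+1}(2H)$, so it suffices to bound the normalized error by $56m\Lambda\varepsilon$. That error is at most $1$, so we may assume that $\varepsilon'=2m\varepsilon$ satisfies $\varepsilon'\Lambda\le1/12$.

Divide time into blocks of $m$ steps. Let $E_k$ be expectation in the environment, given the past up to time $km$. Let $E_k^0$ be the same expectation when the next block is generated by $M$. Since $(1+\varepsilon)^m-1\le\varepsilon'$, any function $f$ of the trajectory up to the end of this block satisfies
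$$|E_kf-E^0_kf|\le\varepsilon'E^0_k|f|.\tag{3}$$
Writing $b_t$ for the agent's belief, define
$$X_k=\alpha_{b_{km}}(s_{km}),\qquad u_k=E_k^0|X_{k+1}-X_k|,\qquad\kappa=1-\gamma^m.$$

*Step 1: error and movement.* The normalized discounted reward $G_k$ earned within block $k$ lies in $[0,\kappa]$. The residual $W_k=G_k+\gamma^mX_{k+1}-X_k$ satisfies $E^0_kW_k=0$ and differs from $X_{k+1}-X_k$ by at most $\kappa$. In particular, $|E^0_kX_{k+1}-X_k|\le\kappa$. By telescoping and (3), the normalized error is
$$\Big|\sum_k\gamma^{km}EW_k\Big|\le\varepsilon'\Big(1+\sum_k\gamma^{km}Eu_k\Big).\tag{4}$$

*Step 2: the agent rarely dismisses the true state.* Call block $k$ *good* if $b_{km}(s_{km})\ge\eta$, and *bad* otherwise. We have $\rho_m\le\eta^2/2$. So for a good block starting at belief $b$ and state $s$, Lemma 1 gives
$$E_k^0\|b_w-b^s_w\|\le\eta.\tag{5}$$
Under $E_k^0$, the final state has conditional law $b_w^s$ given $w$. The next block is therefore bad with probability at most $n\eta+\eta$ under $M$, and at most $4n\eta$ in the environment. The first block is bad with probability at most $n\eta$. Hence
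$$\Pr(\text{block }k\text{ is bad})\le4n\eta(k+1).\tag{6}$$

*Step 3: far from $F$, the value must move.* In a good block, apply Lemma 2 to the belief $b_w$ with $x=X_k$, and average over $w$ under $E_k^0$. By (5), replacing the weights $b_w$ by $b_w^s$ costs at most $2\eta$. Since $3\eta\le1/(2H)$,
$$\operatorname{dist}(X_k,F)+\eta\le2u_k+1/H.\tag{7}$$

*Step 4: a potential function.* Define $\psi$ by $\psi(0)=\psi'(0)=0$ and $\psi''(y)=1/(|y|+\eta)$. The function $\Phi(x)=\sum_{f\in F}\psi(x-f)$ is convex and $\Lambda$-Lipschitz on $[0,1]$. By Taylor's theorem,
$$\Phi(x')-\Phi(x)-\Phi'(x)(x'-x)\ge\frac{(x'-x)^2}{2(\operatorname{dist}(x,F)+\eta+|x'-x|)}.$$
Take $x=X_k$ and $x'=X_{k+1}$. The right side is convex in $|x'-x|$. In a good block, Jensen's inequality and (7) show that its $E_k^0$-expectation is at least
$$\frac{u_k^2}{6(u_k+1/H)}\ge\frac{u_k-1/H}{6}.$$
In a bad block it is nonnegative, and $u_k\le1$. In both cases, therefore,
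$$E^0_k[\Phi(X_{k+1})-\Phi(X_k)]\ge\tfrac16\big(u_k-1/H-\mathbf 1_{\text{bad}}\big)-\Lambda\kappa.$$
By (3), passing from $E_k^0$ to $E_k$ loses at most $\varepsilon'\Lambda u_k\le u_k/12$. Thus
$$u_k\le12E_k[\Phi(X_{k+1})-\Phi(X_k)]+12\Lambda\kappa+2/H+2\cdot\mathbf 1_{\text{bad}}.$$
Multiply by $\gamma^{km}$, take expectations and sum over $k$. The discounted increments of $\Phi$ sum to a weighted average of the terms $\Phi(X_k)-\Phi(X_0)$, which is at most $\Lambda$. Using (6),
$$\sum_k\gamma^{km}Eu_k\le24\Lambda+2+8n\eta H^2\le27\Lambda.$$
By (4), the normalized error is at most $28\Lambda\varepsilon'=56m\Lambda\varepsilon$. □

We now compare the two optimal values and bound the loss from executing $\hat\pi^*$ in $M$.

**Theorem 2** *Let $\tau(M)<\infty$, and let $\hat M$ be any $(\varepsilon,\delta)$-approximation of $M$. For every belief $b$, both $|V^*(b)-\hat V^*(b)|$ and $V^*(b)-V_{\hat\pi^*}(b)$ are at most*
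$$2\delta H+C_n\,\tau(M)\,\varepsilon H\ln^{n+1}(2H).$$

Proof: Write $\tau=\tau(M)$. Both quantities are at most $2H$, so we may assume that $\varepsilon\le1/(64n^2\tau)$. For $|w|=\tau$, each entry of $\hat P_w$ is then within a factor $1\pm2\tau\varepsilon$ of the corresponding entry of $P_w$. A product of two entries changes by a relative amount at most $6\tau\varepsilon$, and the products appearing in the minors sum to at most $\|P_w\|^2/2$. Hence
$$\|\wedge\hat P_w\|\le\|\wedge P_w\|+4\tau\varepsilon\|P_w\|^2.$$
As $\sum_w\|P_w\|=n$, we get $\hat\rho_\tau\le1/4+2n\sqrt{\tau\varepsilon}\le1/2$.

Theorem 1 therefore applies to both models. Let $B$ denote its bound. The probabilities of $M$ are within a factor $1\pm2\varepsilon$ of those of $\hat M$, and exchanging the reward functions changes any value by at most $\delta H$. Consequently
$$\hat V^*\ge\hat V_{\pi^*}\ge V^*-B-\delta H,\qquad V^*\ge V_{\hat\pi^*}\ge\hat V^*-2B-\delta H.$$
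Both claims follow. □

### 3.2 Generic Forgetting

**Definition:** Given nonempty sets $Z_{a,s}\subseteq Z$, the *sensor family* $\mathcal O$ is the polytope of sensors for which each $O(a,s,\cdot)$ is supported in $Z_{a,s}$. If these sets do not depend on $a$, we may instead take only the action-independent sensors. The family has *exact aliasing* if $Z_{a,s}=Z_{a,s'}=\{z\}$ for some $a$, $z$ and $s\ne s'$.

The family of all sensors with $|Z|\ge2$ has no exact aliasing. Neither does any family in which each state has at least two possible outputs. For the rest of Section 3, we fix a family without exact aliasing.

The polytope $\mathcal O$ is a product over states. Choose affine coordinates $y=(y_s)_{s\in S}$ on its affine hull, so that $O(a,s,z)$ depends only on the block $y_s$. For fixed $T$, the entries of $P_w$ are polynomials in $y$ of degree at most $|w|$. Below, $\mathbf1$ is the column vector of ones.

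**Lemma 3** *Let $x$ be a row vector of polynomials of degree at most $d$ in each block $y_s$. Fix a plan of length $l=|Z|nd+1$. If $xP_w\mathbf1$ is the zero polynomial for every $|w|\le l$, then $xP_w=0$ for every $|w|=l$.*

Proof: Fix $w$ and put $x_t=xP_{z_1\cdots z_t}$. Then
$$x_{t+1}(r)=(x_tT^{a_t})(r)\,O(a_t,r,z_{t+1}),\qquad\sum_rx_{t+1}(r)=0.$$
We show that the degree of $x_t$ stays bounded while its order of vanishing grows.

Fix a state $s$. For $r\ne s$, the factor $O(a_t,r,z_{t+1})$ does not involve $y_s$. The remaining entry $x_{t+1}(s)$ is minus the sum of the other entries. So the largest degree in $y_s$ among the entries never increases. This holds for every $s$, and hence all entries of $x_l$ have total degree at most $nd$.

Since there is no exact aliasing, for each $z$ there is a sensor $O^z\in\mathcal O$ such that, for every $a$, we have $O^z(a,r,z)=0$ for all but at most one $r$. Consider the least order of vanishing at $O^z$ among the entries of $x_t$. It never decreases with $t$. When $z_{t+1}=z$, all entries but at most one acquire a factor that vanishes at $O^z$. The remaining entry is minus their sum, so the least order increases.

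Some $z$ occurs at least $nd+1$ times in $w$. The entries of $x_l$ then vanish at $O^z$ to an order greater than their degree, so they are zero. □

Define $l_0=0$, $l_{j+1}=|Z|n^2l_j+1$, and $L=l_n\le(|Z|n^2)^n$.

**Lemma 4** *For every $T$, there is a nonzero polynomial in $y$ such that the following holds at each sensor where it does not vanish. For every $L$-step plan and every real vector $x$, if $xP_w\mathbf1=0$ for all $|w|=L$, then $xP_w=0$ for all $|w|=L$.*

Proof: Fix a plan and work over the field $\mathbb R(y)$. Let
$$N_l=\{x:\ xP_w\mathbf1=0\text{ for all }|w|=l\}.$$
These subspaces decrease with $l$, because $\sum_zP^{a,z}\mathbf1=\mathbf1$. Since $\dim N_0=n-1$, we have $N_{l_j}=N_{l_{j+1}}$ for some $j<n$. By Cramer's rule, $N_{l_j}$ has a basis of polynomial vectors of degree at most $nl_j$. These vectors lie in $N_{l_{j+1}}$, so Lemma 3 shows that every $P_w$ with $|w|=l_{j+1}$ maps them to zero. Hence $N_LP_w=0$ for all $|w|=L$.

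By duality, every column of every such $P_w$ is a combination of the columns $P_{w'}\mathbf1$, $|w'|=L$, with rational functions as coefficients. These identities hold at every real sensor where no denominator vanishes. Take the product of all the denominators, over the finitely many plans. □

To make this quantitative, define
$$\sigma(T,O)=\min_{L\text{-step plans}}\ \min_{\|x\|=1}\Big\{\sum_w|xP_w\mathbf1|+\Big(1-\sum_w\|xP_w\|\Big)\Big\}.$$
Both terms are nonnegative. The first measures how much of $x$ is visible in the observations, and the second measures how much the dynamics erase. At a sensor satisfying Lemma 4, the second term equals $1$ whenever the first is $0$. By compactness, $\sigma>0$ there.

The next lemma is a quantitative martingale argument in the spirit of [12].

**Lemma 5** *If $\sigma=\sigma(T,O)>0$, then $\tau(M)\le L\lceil2048\,n^6/\sigma^2\rceil$.*

Proof: Fix a plan, and let $s_0$ be uniform. Let $h_k$ be the first $kL$ observations. For a state $i$, put
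$$U_k=\Pr(s_0=i\mid h_k,s_{kL}),\qquad Y_k=\Pr(s_0=i\mid h_k).$$
The Markov property gives $U_{k+1}=E[U_k\mid h_{k+1},s_{(k+1)L}]$ and $Y_{k+1}=E[U_k\mid h_{k+1}]$.

Given $h_k$, let $x(s)=E[(U_k-Y_k)\mathbf 1_{s_{kL}=s}\mid h_k]$, and consider the next $L$ steps of the plan. Conditionally on $h_k$,
$$\|x\|=E|U_k-Y_k|,\qquad\sum_w|xP_w\mathbf1|=E|Y_{k+1}-Y_k|,\qquad\sum_w\|xP_w\|=E|U_{k+1}-Y_k|.$$
The definition of $\sigma$ and the triangle inequality now give
$$\sigma E|U_k-Y_k|\le E|Y_{k+1}-Y_k|+E|U_{k+1}-U_k|.$$
Let $e_k=E(U_k-Y_k)^2=EU_k^2-EY_k^2$, and note that $e_k\le E|U_k-Y_k|$. By orthogonality of conditional expectations,
$$e_k-e_{k+1}=E(U_{k+1}-U_k)^2+E(Y_{k+1}-Y_k)^2\ge\sigma^2e_k^2/2.$$
It follows that $e_k\le2/(\sigma^2k)$.

A word $w$ of length $kL$ has probability $\|P_w\|/n$. Given $w$, the joint law of $(s_0,s_{kL})$ is $Q=P_w/\|P_w\|$. Let $Q'$ be the product of its marginals. Since $\wedge Q'=0$,
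$$\|\wedge Q\|\le\|Q\otimes Q-Q'\otimes Q'\|\le2\|Q-Q'\|.$$
Moreover, $E\|Q-Q'\|$ is the sum over $i$ of $E|U_k-Y_k|$, which is at most $n\sqrt{2/(\sigma^2k)}$. Therefore
$$\sum_w\|\wedge P_w\|^{1/2}=n\,E\|\wedge Q\|^{1/2}\le\Big(\frac{8n^6}{\sigma^2k}\Big)^{1/4}.$$
This is at most $1/4$ once $k\ge2048n^6/\sigma^2$, whatever the plan. □

**Theorem 3** *For every $T$, the forgetting time is finite for all sensors in $\mathcal O$ outside the zero set of a nonzero polynomial. Moreover, there are $C,c>0$, depending only on $S,A,Z$ and $\mathcal O$, such that for every $T$, every $t\ge1$ and a uniformly random $O\in\mathcal O$,*
$$\Pr(\tau(M)>t)\le Ct^{-c}.$$

Proof: The first claim follows from Lemmas 4 and 5. For the second we use three standard facts.

- (a) Sets defined by first-order formulas over the real field are semialgebraic [16].
- (b) A bounded semialgebraic function $r(u)$ on $(0,1]$ that tends to $0$ as $u\to0$ is $O(u^c)$ for some $c>0$ [16].
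- (c) Inside a fixed ball, the points within distance $r$ of the zero set of a nonzero polynomial have volume $O(r)$. The constant depends only on the ball, the dimension and the degree [17].

The function $\sigma$ is continuous and semialgebraic on the compact set of pairs $(T,O)$. If $\mathcal O$ is a single point, then $\sigma$ is positive everywhere, hence bounded away from zero, and we are done.

Otherwise, let $B_{T,u}=\{O\in\mathcal O:\sigma(T,O)\le u\}$. Let $r(u)$ be the supremum of the radii of balls, in the affine hull of $\mathcal O$, that lie in $B_{T,u}$ for some $T$. Set $r(u)=0$ if there are none. By (a), $r$ is semialgebraic. It tends to $0$ with $u$. If it did not, compactness would give a $T$ and a ball on which $\sigma(T,\cdot)=0$, contradicting Lemma 4. By (b), $r(u)=O(u^c)$.

The sets $B_{T,u}$ are described by sign conditions on one finite list of polynomials in $(T,u,y)$. Fix $(T,u)$, and discard the polynomials that vanish identically in $y$. The boundary of $B_{T,u}$ lies in the zero set of the product of the others, and this product has bounded degree. Every point of $B_{T,u}$ is within $r(u)$ of the boundary. By (c), $B_{T,u}$ has volume $O(u^c)$, uniformly in $T$. Lemma 5 turns this into the stated tail bound, with a new value of $c$. □

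### 3.3 Generic Bound

We can now state the main result.

**Theorem 4** *Let $\mathcal O$ be a sensor family without exact aliasing. There is a constant $C$, depending only on $S,A,Z$ and $\mathcal O$, with the following property. Fix any transition matrices $T$ and any $p\in(0,1)$. Draw $O$ from a distribution with density at most $D$ relative to the uniform distribution on $\mathcal O$. With probability at least $1-p$,*
$$\max\big\{|V^*(b)-\hat V^*(b)|,\ V^*(b)-V_{\hat\pi^*}(b)\big\}\le\frac{2\delta}{1-\gamma}+C\Big(\frac Dp\Big)^{C}\frac{\varepsilon}{1-\gamma}\ln^{n+1}\frac2{1-\gamma}$$
*holds simultaneously for all $R$, $\gamma$, $b$, $\varepsilon$, $\delta$ and all $(\varepsilon,\delta)$-approximations $\hat M$ of $M$. Also, for every $T$ and almost every $O\in\mathcal O$, the bound holds with $C(D/p)^C$ replaced by a finite constant depending only on $T$ and $O$.*

Proof: By Theorem 3, the forgetting time is finite almost everywhere, and it is at most $C(D/p)^C$ with probability at least $1-p$. Apply Theorem 2. □

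The dependence on $H$ is optimal up to the logarithms. Suppose that the first step leads with equal probabilities to two absorbing states with rewards $0$ and $1$. Whatever the sensor is, a relative error $\varepsilon$ can then change the value by $\varepsilon\gamma H/2$.

## 4 An Example with Exact Aliasing

One might hope that making *all* the nonzero probabilities generic would remove the need for any assumption on the sensor. The following example shows that it does not. It borrows two devices from probabilistic automata: routing different hidden cases through one random transition [18], and racing two geometric decays [19].

The model $M(\theta,\lambda,\mu)$ has 15 states and five actions. In the table, $i,z\in\{0,1\}$.

| action | transitions |
|---|---|
| go | $u_0^z\to c$; $u_1^z\to p_2$; $p_1\to q$; $p_0\to c$; $q\to d_1$; $d_z\to e_z$; $c\to d_1$ with probability $\theta$, otherwise $d_0$ |
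| wait | $c\to c$; $p_0\to p_0$; $p_1\to p_1$ with probability $\lambda$, otherwise $p_0$; $p_2\to p_2$ with probability $\mu$, otherwise $p_1$ |
| show | $e_z\to u_0^z$; $d_z\to u_1^z$ |
| guess $i$ | $u_i^z\to$ win |

The states win and lose are absorbing, and every other unlisted move leads to lose. The reward is $1$ in win and $0$ elsewhere. Win and lose each have their own observation. The states $u_0^1$ and $u_1^1$ emit $1$, and all remaining states emit $0$. The initial belief $b_0$ is uniform on $u_0^0$ and $u_1^0$, which we call cases $0$ and $1$. The only probabilities other than $0$ and $1$ are determined by $\theta,\lambda,\mu$, so the next theorem covers an open set of the models with this support.

**Theorem 5** *Fix $\theta,\lambda,\mu\in(0,1)$ with $\mu<\lambda^2$, and put $\nu=\ln\lambda/\ln\mu\in(0,1/2)$. For all sufficiently large $H$, the model $M=M(\theta,\lambda,\mu)$ has an $(\varepsilon,0)$-approximation with $\varepsilon=H^{-\nu+o(1)}$, every optimal policy of which satisfies*
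$$V^*(b_0)-V_{\hat\pi^*}(b_0)\ge H/5.$$

Proof: For $k\ge1$, a *$k$-round* consists of go, then $k$ waits, then go, go, show. In case $0$, it displays a bit with mean $\theta$. In case $1$, it leads to lose with probability $\mu^k$. Otherwise it displays a bit with mean $\theta+g_k(1-\theta)$, where
$$g_k=\frac{(1-\mu)(\lambda^k-\mu^k)}{(\lambda-\mu)(1-\mu^k)}=\Theta(\lambda^k).$$
A completed round preserves the case. Before the bit is displayed, every observation is $0$ unless the process is absorbed. By inspection of the table, any action that departs from a sequence of rounds sends at least one of the two cases to lose with certainty. This includes the guesses.

The planning model is $\hat M=M(\hat\theta,\lambda,\mu)$, with $\hat\theta\in[\theta/2,\theta]$ chosen below. All estimates are uniform over this interval.

*Step 1: the optimal value.* For a plan in $\hat M$, let its shortfall $\ell_i$ be one minus its value in case $i$ divided by $H$. For odds $y$ in favor of case $1$ at the start of a round, let $f(y)=\inf(\ell_0+y\ell_1)$ over all plans. The function $f$ is concave, nonnegative and nondecreasing, and $f(ty)\ge tf(y)$ for $t\in[0,1]$.

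Consider playing $\lceil k/g_k^2\rceil$ $k$-rounds and then guessing. Hoeffding's inequality bounds the testing error by $e^{-\Omega(k)}$. The probability of losing during the rounds is $O(k\mu^k/\lambda^{2k})$, which also tends to $0$. Taking first $k$ and then $H$ large gives $f(y)\le\zeta(1+y)$, where $\zeta\to0$ as $H\to\infty$. The same argument gives $V^*(b_0)\ge(1-\zeta)H$. We assume that $\zeta\le1/20$.

*Step 2: optimal policies use only weak experiments.* Put $\omega=(1-\hat\theta)/\hat\theta$. The likelihood ratio $\xi_k$ of the displayed bit is $1+\omega g_k$ for a one and $1-g_k$ for a zero. In this step, expectations refer to a bit of mean $\hat\theta$, so $\xi_k$ has mean $1$ and variance $\omega g_k^2$.

Playing a $k$-round and then continuing optimally has weighted shortfall
$$y\mu^k+Ef\big((1-\mu^k)y\xi_k\big)+r,\qquad0\le r\le(1+y)(k+4)/H,$$
where $r$ accounts for discounting. This is at least $f(y)$, with equality if the round is optimal. Let $I_k(y)=f(y)-Ef(y\xi_k)$. The properties of $f$ give
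$$I_k(y)\le(1+y)\big(\mu^k+(k+4)/H\big)\quad\text{for all }k,y,\tag{8}$$
$$I_k(y)\ge\mu^k\big(y-\zeta(1+y)\big)\ge(1+y)\mu^k/4\quad\text{if a $k$-round is optimal at }y\ge\tfrac12.\tag{9}$$

Suppose that a $k$-round is optimal at $y\ge1/2$. Since $I_k(y)\le\zeta(1+y)$, (9) gives $\mu^k\le4\zeta$. For large $H$, therefore, $g_k\le1/2$ and $\mu^k\le g_k^2$.

Let $j=\lceil\ln H/\ln(1/\mu)\rceil$, so that $g_j=\Theta(H^{-\nu})$, and suppose that $g_k\ge g_j$. Starting at $y_0=y$, multiply by independent copies of $\xi_j$ until the first time $N$ at which the martingale $y_t$ leaves the open interval $\big(y(1-g_k),\,y(1+\omega g_k)\big)$. Before time $N$, its increments have variance at least $\omega y^2g_j^2/4$. Up to time $N$, it stays within $O(yg_k)$ of $y$. Optional stopping gives $Ey_N=y$ and $EN=O(g_k^2/g_j^2)$.

Outside this interval, $f$ lies below the line through its values at the two endpoints. Hence $Ef(y_N)\le Ef(y\xi_k)$. By (8),
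$$I_k(y)\le f(y)-Ef(y_N)=E\sum_{t<N}I_j(y_t)=O\Big((1+y)\,\frac{g_k^2}{g_j^2}\,\frac{\ln H}H\Big).$$
Combine this with (9), using $\mu^k=\Theta(g_k^{1/\nu})$ and $1/H=\Theta(g_j^{1/\nu})$. We obtain $(g_k/g_j)^{1/\nu-2}=O(\ln H)$. Thus, whether or not $g_k\ge g_j$,
$$g_k\le\bar g:=C\,H^{-\nu}(\ln H)^{\nu/(1-2\nu)},$$
where $C$ does not depend on $\hat\theta$.

*Step 3: a small error misleads these experiments.* Take $\hat\theta=\theta-2\bar g$, which gives $\varepsilon=\Theta(\bar g)$. Execute $\hat\pi^*$ in $M$, in case $0$.

At odds $y\ge1/2$, waiting forever or sending case $1$ to lose with certainty has shortfall at least $y>\zeta(1+y)$, and so is not optimal. The policy therefore either sends case $0$ to lose, or plays a round with $g_k\le\bar g$. It can win only if its odds first fall below $1/2$.

The expectation of $1/\xi_k$ is an affine function of the mean of the bit. It equals $1$ when that mean is $\hat\theta+g_k(1-\hat\theta)$, and its slope is
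$$\frac1{1+\omega g_k}-\frac1{1-g_k}\le-g_k.$$
The true mean $\theta$ is larger than $\hat\theta+g_k(1-\hat\theta)$ by at least $g_k$. So in $M$ we have $E[1/\xi_k]\le1-g_k^2\le1-\mu^k$.

Each round multiplies the agent's odds by $(1-\mu^k)\xi_k$. Hence $1/y$, stopped when the odds fall below $1/2$ or the rounds end, is a nonnegative supermartingale starting at $1$. It exceeds $2$ with probability at most $1/2$. Case $0$ is therefore won with probability at most $1/2$, so $V_{\hat\pi^*}(b_0)\le3H/4$. Together with $V^*(b_0)\ge(1-\zeta)H$, this proves the theorem. □

The ratio of loss to error is thus at least $H^{1+\nu-o(1)}$ throughout an open set of models. The exponent can be made arbitrarily close to $3/2$, the largest that (1) allows.

## 5 Discussion

The sampling question raised in [1] now has a different answer. Fix a model with finite forgetting time and known rewards, and estimate each row of $T$ and $O$ from $N$ independent samples. The Chernoff bound gives $\varepsilon=O(N^{-1/2})$ at any fixed confidence, with a constant depending on the size of the model and its smallest positive probability. To guarantee a loss of at most $\xi H$, the bound of [1] asks for $N$ of order $H^2/\xi^2$, and (1) asks for $H/\xi^2$. By Theorem 2, order $\ln^{2n+2}(2H)/\xi^2$ suffices.

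Some form of optimality is essential in Theorem 1. Even in a fully observed model, a policy with memory can count outcomes and react to a change of order $H^{-1/2}$. Lemma 2 uses optimality to limit how finely the policy's value can record such a count. Exact optimality is not needed, so Theorem 1 also covers sufficiently accurate approximate solvers.

Our results concern long horizons and a fixed number of states. The constant in Theorem 4 is not explicit and may grow quickly with the size of the model. We do not know how far the exponent of the logarithm can be reduced. Theorem 5 shows that exact aliasing can cause instability, but not that it always does. In particular, neither theorem covers the noiseless $4\times4$ grid studied in [1], although Theorem 4 applies once its sensor receives generic additive noise. Finally, Theorem 5 concerns the planned policy. We leave open whether the optimal value itself is generically stable under exact aliasing.

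## 6 Conclusion

For arbitrary dynamics and almost every sensor without exact aliasing, the relative accuracy needed for near optimal control is only inverse polylogarithmic in the horizon. Generic sensors make beliefs forget, and forgetting together with optimality limits how much model error can accumulate. With exact aliasing, the planned policy can require inverse polynomial accuracy throughout an open set of models.
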